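# Low rank approximation from corrupted samples using error correcting codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms for low rank approximation replace a large matrix by $\ell$ random combinations of its columns. Ubaru, Mazumdar and Saad proposed taking the coefficients from a binary error correcting code. We ask whether the resulting sketch itself corrects errors, when an adversary who sees the input and the sampling matrix may overwrite some of the samples. We prove the following. (i) For every linear code of dual distance at least 5, the usual algorithm finds a $(1+\epsilon)$ optimal rank-$k$ approximation from $O(k/\epsilon)$ samples, even if an absolute constant fraction of them is overwritten. (ii) Dual distance $O(\gamma^{-4})$ raises this fraction to $1/2-\gamma$. (iii) With dual distance 5, the worst subspace distortion after erasing a fraction $\rho$ of the samples is $O(\sqrt{k/\ell}+\rho\log(e/\rho))$, as for Gaussian matrices. (iv) Least squares problems can be solved from a corrupted sketch of the right-hand side. (v) Neither 5 nor $1/2$ can be improved, and subsampled Hadamard transforms fail already at fraction $1/k$.

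## I. Introduction

A standard way to approximate a large $m\times n$ matrix $A$ is to form the samples $Y=A\Omega$, where $\Omega$ is a random $n\times\ell$ matrix, and to project $A$ onto their span [2]. Ubaru, Mazumdar and Saad [1] take the rows of $\Omega$ to be randomly chosen, randomly signed codewords of a binary linear code. Such matrices need little randomness and admit fast multiplication [3]. For $(1+\epsilon)$ optimal rank-$k$ error, the bounds stated in [1] are $\ell=O(k\log(k/\epsilon)/\epsilon^2)$ for dual distance at least 5, and $\ell=O(k/\epsilon)$ for dual distance above $k$.

A main motivation in [1] is distributed computation, where a node may lose its samples or return wrong ones. The code, however, serves there only as a source of limited independence. It is natural to ask whether a sketch built from an error correcting code also corrects errors. The minimum distance does not settle this: it controls differences of two codewords, whereas here all real linear combinations matter. A union bound does not settle it either. There are exponentially many error patterns, and constant dual distance gives only polynomial tail bounds.

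For an intact sketch, the optimal embedding dimension $O(k/\epsilon^2)$ is now known for sparse matrices [4], [5] and for two rounds of the randomized Hadamard transform [6]. Related norm bounds without logarithms appear in [7], [8]. For codes, dual distance 5 implies the Marchenko–Pastur law [9]. These results do not address samples deleted by an adversary.

That problem is studied under the name of numerically erasure-robust frames. Matrices with independent Gaussian or sign entries are robust with $\ell=O(k)$ [10]–[12], while the algebraic constructions of Fickus and Mixon [10] use $\ell$ of order $k^2$. Robustness is closely tied to the equivalence of the $\ell_1$ and $\ell_2$ norms on the sketched subspace. For proportional subsets of a bounded orthonormal system, this equivalence holds with a logarithmic loss, which is unavoidable in general [13]–[15]. Lovett and Sodin [17] obtain it without loss for the kernel of a sign matrix with limited independence. We need it for the image of an arbitrary subspace.

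### Our Contribution

The central estimate (Theorem 5) states that, for any code of dual distance at least 5 and any orthonormal $V\in\mathbb R^{n\times k}$,
$$\mathbb E\max_{|F|\le s}\|V^\top\Omega_F\|_2^2\le C\,\frac{k+s\log(e\ell/s)}{\ell},$$
where $\Omega_F$ consists of the columns indexed by $F$. This is the Gaussian bound, with no further logarithm. We then show that, for large constant dual distance, the coordinates of every sketched vector have nearly the distribution that independent signs would give (Lemma 6). This allows almost half of the samples to be erased (Theorem 7). The error bounds follow in Theorems 8 and 9, and Theorem 10 gives the limits. Even without faults, Theorem 8 lowers the dual distance that [1] requires for $O(k/\epsilon)$ samples from about $k$ to 5.

The proofs use several known ideas: the separation of light and heavy terms [18], sample compression [19], and the $p$-norm perceptron [20]. Running one online learner through successive amplitude levels and counting its records is the method of Burstein, Iosevich and Krause [15], [16] for bounded orthonormal systems. Here a fourth moment pays for the length of the records. We add thresholds adapted to the leverage scores, which handle arbitrary subspaces, and a rejection argument, which reaches the constant $1/2$.

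*Outline.* Sections II–IV give the notation, the sampling matrix and the algorithm. Section V contains the analysis. Section VI treats regression, and Section VII shows how robustness depends on the code.

## II. Preliminaries

### A. Notation and Definitions

The letters $C,c$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $h(\rho)=\rho\log(e/\rho)$. We write $\sigma_j$ for singular values, $A_k$ for a truncated SVD of rank $k$, and $\varepsilon_i$ for independent uniform signs. The complement of $F\subset\{1,\dots,\ell\}$ is $\bar F$. A *scale* is one of the numbers $2,4,8,\dots$.

**Definition 1 (Robustness).** The matrix $\Omega$ is $(\rho,\theta)$-robust for an orthonormal $V\in\mathbb R^{n\times k}$ if $\sigma_k(V^\top\Omega_{\bar F})^2\ge\theta$ for every $F$ with $|F|\le\rho\ell$.

We use four standard facts.

* **(F1)** The unit ball and sphere of $\mathbb R^k$ have $\eta$-nets of size at most $(1+2/\eta)^k$. The norm of a linear map is at most twice its maximum on a $1/2$-net of the sphere.
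* **(F2)** Let $\mathcal P$ be an intersection of slabs symmetric about the origin. Its standard Gaussian measure is at least the product of their measures [21]. By symmetry, translating $\mathcal P$ by $x$ multiplies its measure by at least $e^{-\|x\|_2^2/2}$.
* **(F3)** For $1<p\le2$, the function $\frac12\|y\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [22].
* **(F4)** Split the SVD of $A$ into a leading part $\Sigma_1,V_1$ and a trailing part $\Sigma_2,V_2$. If $V_1^\top\Omega$ has full row rank and $P$ projects onto the range of $A\Omega$, then [2, Theorem 9.1]
$$\|(I-P)A\|_2^2\le\|\Sigma_2\|_2^2+\|\Sigma_2V_2^\top\Omega(V_1^\top\Omega)^\dagger\|_2^2 .$$

### B. Error Correcting Codes

Let $\mathcal C\subset\mathbb F_2^\ell$ be a linear code with $N=2^r$ words. If its dual distance exceeds $j$, any $j$ coordinates of a uniform codeword are independent and uniform. Dual distance at least 5 forces $N\ge\ell^2/2$. The dual of the primitive $t$-error-correcting BCH code has $N\le(\ell+1)^t$ and dual distance at least $2t+1$. Enlarging a code does not decrease its dual distance. See [23] for these facts.

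## III. The Subsampled Code Matrix

For $n\le N$, the subsampled code matrix (SCM) of [1] is
$$\Omega=\sqrt{N/\ell}\;DS\Phi .$$
Here $\Phi$ lists all codewords with entries $\pm N^{-1/2}$, the matrix $S$ selects a uniformly random sequence of $n$ distinct rows, and $D$ is a diagonal matrix of independent signs. We work with $X=\sqrt\ell\,\Omega^\top$. Its columns are $X_i=\varepsilon_i(-1)^{c_i}\in\{\pm1\}^\ell$ for distinct random codewords $c_i$.

Let $X'$ be the same matrix with the codewords drawn independently. We call this the *independent model*.

**Lemma 1 (Sampling with replacement).** There is a coupling, and there are numbers $p_1,p_2\ge1/(2e^2)$, such that
$$\mathbb E[X'\mid X]=p_1X,\qquad \mathbb E[\langle X_i',X_j'\rangle\mid X]=p_2\langle X_i,X_j\rangle\quad(i\ne j).$$

*Proof.* Draw $X'$, and let $U$ be the set of indices whose codeword occurs exactly once. Keep the codewords and signs on $U$. Complete them uniformly to $n$ distinct codewords, using fresh signs outside $U$. Given $U$, the kept codewords form a uniform sequence of distinct words. Thus $X$ has the right law and is independent of $U$.

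Outside $U$, the signs of $X'$ are independent of everything else and average to zero. The identities therefore hold with $p_1=\Pr(i\in U)=(1-1/N)^{n-1}$ and $p_2=\Pr(i,j\in U)=(1-1/N)(1-2/N)^{n-2}$. The lower bounds follow from $n\le N$. ∎

By Jensen's inequality, first and second moment bounds for a seminorm of $X$, or of the off-diagonal part of $X^\top X$, need only be proved in the independent model.

## IV. Algorithm and Computational Cost

The algorithm is that of [1], [2], with a faulty second step.

> **Algorithm 1.** *Input:* an $m\times n$ matrix $A$ and a rank $k$.
> 1. Draw an $n\times\ell$ SCM $\Omega$.
> 2. Receive a matrix $\tilde Y$ that agrees with $A\Omega$ outside an unknown set $F$ of columns.
> 3. Compute an orthonormal basis $Q$ of the range of $\tilde Y$.
> 4. Return $\hat A_k=Q\,(Q^\top A)_k$.

The set $F$ and the false columns may depend on $A$ and $\Omega$. The other steps are exact. The faults need not be located, because the range of $\tilde Y$ contains that of $A\Omega_{\bar F}$.

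To multiply a row of $A$ by $\Omega$, place its signed entries in a vector of length $N$ and compute $\ell$ Walsh–Hadamard coefficients. This takes $O(N\log\ell)$ operations [3]. For $n\le2^\ell$, an enlarged dual BCH code gives $N\le\max\{2n,(\ell+1)^t\}$. Forming $A\Omega$ thus costs $O(mn\log\ell)$ when $n\ge(\ell+1)^t$. Dual distance 5 corresponds to $t=2$.

## V. Analysis

### A. Setup

Lemmas 2–4 concern general independent symmetric random vectors $X_1,\dots,X_n$, the columns of a matrix $X$. Fix a set $T$ of vectors of Euclidean norm at most 1, an $n\times k$ matrix $V$ with $\|V\|_2\le1$, and a number $d\ge k$. We assume:

* **(A1)** $\mathbb E\langle X_i,y\rangle^2\le\|y\|_2^2$ and $\mathbb E\langle X_i,y\rangle^4\le3\|y\|_2^4$ for all $y$.
* **(A2)** For some $p\in(1,2]$ with conjugate exponent $p'$, we have $\|y\|_p\le\alpha$ on $T$ and $\|X_i\|_{p'}\le\beta$, where $\alpha^2\beta^2\le(p-1)d$.

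Let $v_i$ be the rows of $V$, and put $w_i=\|v_i\|_2^2$. Then $w_i\le1$ and $\sum_i w_i\le k$. Zero rows are discarded.

### B. Counting Large Inner Products

The first lemma bounds the number of large inner products at all scales with a single budget.

**Lemma 2 (Counting).** For each scale $K$, let $\mathcal T_K$ be a deterministic nonempty set of vectors $\tau\in[K,\infty)^n$ with
$$\log|\mathcal T_K|\le C_0dK^{-5/2},\qquad \sum_i\tau_i^{-4}\le C_0dK^{-5/2},\tag{1}$$
where $C_0$ is an absolute constant. Let $t\ge0$. With probability at least $1-e^{-t}$, for all $y\in T$ and all choices $\tau^K\in\mathcal T_K$,
$$\sum_KK^2n_K\le Cd(1+t),\qquad n_K=\#\{i:|\langle X_i,y\rangle|\ge\tau_i^K\}.$$

*Proof.* By (A2), $|\langle X_i,y\rangle|\le\sqrt d$, so we consider only scales $K\le\sqrt d$.

*A predictor.* Define
$$\Psi(u)=\max_{\|z\|_2\le1}\Big\{\langle z,u\rangle-\frac d{2\alpha^2}\|z\|_p^2\Big\},$$
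and let $\hat y(u)$ be the maximizer. Then $\Psi(0)=0$, and $\Psi(u)-\langle y,u\rangle\ge-d/2$ for $y\in T$. By (F3) and (A2), the objective at any feasible $z$ is at most $\Psi(u)-\frac{\beta^2}2\|z-\hat y(u)\|_p^2$. Adding $\theta\langle z,X_i\rangle$ and using Hölder's inequality gives
$$\Psi(u+\theta X_i)\le\Psi(u)+\theta\langle\hat y(u),X_i\rangle+\theta^2/2.\tag{2}$$

Given $y$ and the thresholds, start at $u=0$ and visit the scales from largest to smallest. At scale $K$, look for an index with $|\langle X_i,y\rangle|\ge\tau_i^K$ and $|\langle X_i,\hat y(u)\rangle|<\tau_i^K/2$. As long as one exists, make the update
$$u\leftarrow u+\tfrac12\tau_i^K\operatorname{sgn}\langle X_i,y\rangle\,X_i .$$
By (2), an update with threshold $\tau$ lowers $\Psi(u)-\langle y,u\rangle$ by at least $\tau^2/8$. Hence the procedure terminates, and
$$\sum_{\text{updates}}\tau^2\le4d.\tag{3}$$
When scale $K$ is finished, every index counted by $n_K$ satisfies $|\langle X_i,\hat y(u)\rangle|\ge\tau_i^K/2$.

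*A union bound.* A *record at scale $K$* lists the vectors $\tau^L$ for $K\le L\le\sqrt d$, and the number of updates for each such $L$, each index and each sign. The record and the vectors $X_i$ that it uses determine $u$.

Put a probability distribution $\pi$ on these records as follows. Choose each $\tau^L$ uniformly. Then choose the update counts independently, giving the value $j\ge0$ probability $(1-\tau^{-4})\tau^{-4j}$, where $\tau=\tau_i^L$. By (1),
$$\log(1/\pi)\le CdK^{-5/2}+4\sum_{\text{updates in the record}}\log\tau .$$

Fix a record. Let $M$ count the indices it does not use for which $|\langle X_i,\hat y(u)\rangle|\ge\tau_i^K/2$. Given the used vectors, these events are independent. By (A1), they have probabilities at most $48(\tau_i^K)^{-4}$. Thus $\mathbb EK^{M/4}\le\exp(CdK^{-9/4})$.

Apply Markov's inequality with failure probability $\pi e^{-t}K^2/(2d)$. These probabilities sum to less than $e^{-t}$ over all records and scales. Outside the exceptional event, every record satisfies
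$$\tfrac14M\log K\le CdK^{-9/4}+\log(1/\pi)+t+\log(2d/K^2).$$

*Summation.* For the record produced by the procedure, $n_K$ is at most $M$ plus the number of updates. Each of these updates has $\tau\ge K$. Therefore
$$n_K\le C\Big(dK^{-9/4}+t+\log\frac{2d}{K^2}\Big)+17\sum_{\text{updates with }\tau\ge K}\frac{\log\tau}{\log K}.$$
Multiply by $K^2$ and sum over the scales $K\le\sqrt d$. The first part gives $Cd(1+t)$. Since $\sum_{K\le\tau}K^2/\log K\le C\tau^2/\log\tau$, the second gives $Cd$ by (3). ∎

The thresholds we need depend on a vector in the range of $V$. The next lemma shows that a small family suffices. Its packing argument is the one used for the dual Sudakov inequality [24].

**Lemma 3 (Thresholds).** There are families $\mathcal T_K\subset[K,\infty)^n$ satisfying (1) with the following property. For each $a=Vx$ with $\|x\|_2\le1$, some $\tau\in\mathcal T_K$ satisfies
$$\tau_i\le\max\Big\{K,\frac{K^{15/8}}{\sqrt d\,|a_i|}\Big\}\quad\text{for all }i.\tag{4}$$

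*Proof.* Put $\mu=\sqrt d\,K^{-5/4}$ and
$$\mathcal P=\{z\in\mathbb R^k:|\langle v_i,z\rangle|\le w_i^{1/4}\text{ whenever }w_i\le1/K\}.$$
A standard normal variable exceeds $w_i^{-1/4}$ in modulus with probability at most $\min\{1/3,Cw_i^4\}$. By (F2), $\mathcal P$ has Gaussian measure at least $\exp(-CkK^{-3})$.

Let $\mathcal N$ be a maximal subset of the unit ball for which the sets $\mu\hat x+\mathcal P$, $\hat x\in\mathcal N$, are disjoint. By (F2) again,
$$\log|\mathcal N|\le\mu^2/2+CkK^{-3}\le CdK^{-5/2}.$$
For each $\hat x\in\mathcal N$, define a member of $\mathcal T_K$ by
$$\bar a_i=\sqrt d\,|\langle v_i,\hat x\rangle|+2K^{5/4}w_i^{1/4},\qquad\tau_i=\max\{K,K^{15/8}/\bar a_i\}.$$
The minimum of two numbers is at most their geometric mean, so
$$\tau_i^{-4}\le\min\{K^{-4},8K^{-15/2}d^2\langle v_i,\hat x\rangle^4\}+128K^{-5/2}w_i\le3dK^{-23/4}\langle v_i,\hat x\rangle^2+128K^{-5/2}w_i.$$
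Summing over $i$ proves (1).

Given $x$, maximality provides $\hat x\in\mathcal N$ with $\mu(x-\hat x)\in2\mathcal P$. If $w_i\le1/K$, this gives $\bar a_i\ge\sqrt d\,|a_i|$. If $w_i>1/K$, then $\bar a_i\ge2K$ and $\tau_i=K$. In both cases (4) holds. ∎

**Lemma 4 (Heavy terms and norm bound).**

(a) With probability at least $1-e^{-t}$, the following holds for all $y\in T$, all $x$ in the unit ball and all scales $K_0$. If $\|b\|_2\le1$ and $|b_i|\le K_0^{1/8}|(Vx)_i|$ for all $i$, then $\xi_i=\sqrt d\,b_i\langle X_i,y\rangle$ satisfies
$$\sum_{i:\,|\xi_i|\ge K_0^2}|\xi_i|\le Cd(1+t).$$

(b) If $|T|\le e^d$, then $\mathbb E\max_{y\in T}\|V^\top X^\top y\|_2^2\le Cd$.

*Proof.* (a) Take the thresholds that Lemma 3 gives for $a=Vx$. Consider an index with $K^2\le|\xi_i|<4K^2$, where $K\ge K_0$ is a scale. If $\sqrt d\,|b_i|>K$, then $|\xi_i|\le4db_i^2$. Such terms sum to at most $4d$. Otherwise (4) gives
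$$|\langle X_i,y\rangle|\ge\frac{K^2}{\sqrt d\,|b_i|}\ge\tau_i^K .$$
These terms sum to at most $4\sum_KK^2n_K$, and Lemma 2 applies.

(b) Take $b=Vx$ and $K_0=2$, with $x$ in a $1/2$-net of the sphere. For $|z|\le4$ we have $\cosh z\le1+2z^2$. Symmetry and (A1) therefore give
$$\mathbb E\exp\Big(\pm\sum_{|\xi_i|<4}\xi_i\Big)\le e^{2d}.$$
There are at most $5^ke^d$ pairs $(x,y)$. With probability at least $1-e^{-t}$, all these light sums are at most $Cd+t$ in modulus. Together with (a) and (F1), this gives $\max_{y\in T}\|V^\top X^\top y\|_2\le C\sqrt d\,(1+t)$ with probability at least $1-2e^{-t}$. Integrating the tail proves (b). ∎

### C. Subspace Embedding with Erasures

**Theorem 5 (Dual distance 5).** Let $\Omega$ be an SCM from a code of dual distance at least 5. Let $V\in\mathbb R^{n\times k}$ be orthonormal, with $k\le\ell$. For $1\le s\le\ell$,
$$\mathbb E\max_{|F|\le s}\|V^\top\Omega_F\|_2^2\le C\big(k/\ell+h(s/\ell)\big),\tag{5}$$
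$$\mathbb E\max_{|F|\le s}\|V^\top\Omega_{\bar F}\Omega_{\bar F}^\top V-I\|_2\le C\big(\sqrt{k/\ell}+h(s/\ell)\big).\tag{6}$$
In particular, there are absolute constants $\rho_0>0$ and $C_1$ such that $\Omega$ is $(\rho_0,1/2)$-robust for $V$ with probability at least $0.99$ whenever $\ell\ge C_1k$.

*Proof of (5).* By Lemma 1 we may use the independent model. There (A1) follows from four-wise independence. Let $T$ be a union of $1/2$-nets of the spheres of all $s$-dimensional coordinate subspaces. Then $\log|T|\le3s\log(e\ell/s)$. Choose
$$p'=2\log(e\ell/s),\qquad\alpha=s^{1/2-1/p'},\qquad\beta=\ell^{1/p'}.$$
We have
$$\frac{\alpha^2\beta^2}{p-1}=(p'-1)\,s\,(\ell/s)^{2/p'}\le2es\log(e\ell/s).$$
Lemma 4(b) applies with $d=k+6s\log(e\ell/s)$, and (F1) gives (5).

This argument used only $\|V\|_2\le1$. Taking $s=\ell$, we obtain in both models
$$\mathbb E\|XW\|_2^2\le C\ell\,\|W\|_2^2\quad\text{for every fixed }W\text{ with at most }\ell\text{ columns}.\tag{7}$$

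*Proof of (6).* We have $\Omega_{\bar F}\Omega_{\bar F}^\top=\Omega\Omega^\top-\Omega_F\Omega_F^\top$. In view of (5), it suffices to prove $\mathbb E\|G\|_2\le C\sqrt{k/\ell}$ for
$$G=V^\top\Omega\Omega^\top V-I=\frac1\ell\sum_{i\ne j}\langle X_i,X_j\rangle v_iv_j^\top .$$
Again we use the independent model. Put $Z_J=\sum_{i\in J}X_iv_i^\top$. Averaging over a uniformly random subset $J$ gives $G=\frac4\ell\,\mathbb E_J\,Z_J^\top Z_{J^c}$.

Fix $J$ and condition on $Z_J$. Let $U$ be an orthonormal $\ell\times k$ matrix whose range contains that of $Z_J$. Then $\|Z_J^\top Z_{J^c}\|_2\le\|Z_J\|_2\|U^\top Z_{J^c}\|_2$. For $i\notin J$, put $Y_i=U^\top X_i$. By four-wise independence, $\|Y_i\|_2^2$ has mean $k$ and variance at most $2k$.

The vectors $Y_i\mathbf 1\{\|Y_i\|_2^2\le2k\}$ satisfy (A1) and (A2) with $p=2$, $d=2k$ and $T$ a $1/2$-net of the sphere of $\mathbb R^k$. By Lemma 4(b), their contribution to $U^\top Z_{J^c}$ has expected squared norm at most $Ck$. For $z>2k$ we have $z\le2(z-k)^2/k$. So the remainder has expected squared Frobenius norm
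$$\sum_{i\notin J}w_i\,\mathbb E\big[\|Y_i\|_2^2\,\mathbf 1\{\|Y_i\|_2^2>2k\}\big]\le4k .$$
Hence $\mathbb E\|U^\top Z_{J^c}\|_2\le C\sqrt k$. Since $\mathbb E\|Z_J\|_2\le C\sqrt\ell$ by (7), we obtain (6). The last assertion follows from Markov's inequality. ∎

The theorem also gives a norm equivalence with no logarithmic loss. Suppose $\Omega$ is $(\rho_0,1/2)$-robust, and let $f=\Omega^\top Vx$ with $\|x\|_2=1$. Removing the $\lfloor\rho_0\ell\rfloor$ largest coordinates of $f$ leaves entries of modulus at most $\|f\|_1/(\rho_0\ell)$. Hence $1/2\le\|f\|_1^2/(\rho_0\ell)$, that is, $\|f\|_1\ge c\sqrt\ell$.

### D. Erasing Almost Half of the Samples

To reach the fraction $1/2$ we need the distribution of the coordinates of $XVx$, simultaneously for all $x$. For a real frequency $\omega$, put
$$M(u)=\frac1\ell\sum_{\nu=1}^\ell e^{\mathrm i\omega u_\nu},\qquad \chi(a)=\prod_i\cos(\omega a_i)=\mathbb E\,e^{\mathrm i\omega\sum_i\varepsilon_ia_i}.$$

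**Lemma 6 (Uniform distribution of coordinates).** Let $0<\eta\le1/4$ and $q=\lceil\eta^{-4}\rceil$. Suppose the dual distance exceeds $2q$ and $\ell/k$ is sufficiently large in terms of $\eta$. Then, for every orthonormal $V\in\mathbb R^{n\times k}$ and every $\omega$, the SCM satisfies
$$\mathbb E\sup_{\|x\|_2\le1}|M(XVx)-\chi(Vx)|\le C\eta(1+\omega^2).$$

*Proof.* We build $XVx$ one term at a time, large coefficients first. Terms that correlate too strongly with the current sum are rejected, and we show that they carry little weight. Assume $\omega\ne0$.

*Step 1: Reductions.* The function $M$ is $|\omega|/\sqrt\ell$-Lipschitz, and $\chi$ is $|\omega|$-Lipschitz. By (7), at a cost of $C|\omega|\eta$ we may restrict $x$ to an $\eta$-net $\mathcal N$ of size at most $(3/\eta)^k$. At the same cost we may change $V$ by a matrix of norm at most $2\eta$.

We use this freedom to ensure that at most $(1-\eta^2/8)N$ rows of $V$ are nonzero. Only the case $n>N/2\ge\ell^2/4$ needs an argument. At least $n/2$ rows have $w_i\le2k/n$. Select each of them independently with probability $\eta^2$. The Gram matrix of the selected rows has mean at most $\eta^2I$. Its expected squared Frobenius distance from the mean is at most $2k^2/n\le8k^2/\ell^2$. For large $\ell/k$, some selection therefore has at least $\eta^2n/4$ rows and norm at most $2\eta$. Set these rows to zero and discard them.

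Now expose the remaining codewords and signs in any fixed order. Given the past, the next $X_i$ is symmetric, and its law is at most $8/\eta^2$ times that of a uniform signed codeword.

*Step 2: Describing the large coefficients.* Let $J$ be the least integer with $4^J\ge k/\eta^4$, and put $\lambda_j=\log(\ell/4^j)$ for $0\le j\le J$. Taking $\ell/k$ large makes all the $\lambda_j$ as large as we wish.

Fix $x\in\mathcal N$ and $a=Vx$. Start from $\hat x=0$ and run stages $j=0,\dots,J$. At stage $j$, while some $i$ has $|\langle v_i,x-\hat x\rangle|>\eta2^{-j}$, take the least such $i$. Add $\pm\eta2^{-j}v_i/w_i$ to $\hat x$, with the sign of that inner product. This lowers $\|x-\hat x\|_2^2$ by at least $\eta^24^{-j}/w_i$. Hence
$$\sum_{\text{updates }(j,i)}4^{-j}/w_i\le\eta^{-2}.\tag{8}$$

After stage $j$, let the block $B_j$ consist of the indices, not in earlier blocks, with $|\langle v_i,\hat x\rangle|\ge2^{-j}$. Set $\tilde a_i=\langle v_i,\hat x\rangle$ on $B_j$. The remaining indices form $B_{J+1}$, where we set $\tilde a_i=a_i$. For $i\in B_j$ with $j\le J$ we have $|a_i|\ge2^{-j-1}$. It follows that
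$$|\tilde a_i-a_i|\le2\eta|a_i|,\qquad |B_j|\le4^{j+1}\quad(j\le J).$$
An index in $B_j$ was not selected at the previous stage, if there was one. So $|a_i|,|\tilde a_i|\le3\cdot2^{-j}$ on $B_j$ for all $j\le J+1$.

The *record through stage $j$* lists the number of updates for each stage $j'\le j$, each index and each sign. It determines $B_0,\dots,B_j$ and the values of $\tilde a$ on them. As in Lemma 2, give these counts independent geometric laws, now with ratios $w_ie^{-2\lambda_{j'}}$. The record then has probability $e^{-H_j}$, where
$$H_j\le C\,16^j/\ell+\sum_{\text{updates }(j',i),\ j'\le j}\big(2\lambda_{j'}+\log(1/w_i)\big).$$
For $j'\le j$ we have $\lambda_{j'}/\lambda_j\le1+j-j'$. So an update $(j',i)$ contributes at most $C4^{-j'}/w_i$ to the sum below, and (8) gives
$$\sum_{j\le J}4^{-j}H_j/\lambda_j\le C\eta^{-2}.\tag{9}$$

*Step 3: The walk.* Start at $u=0\in\mathbb R^\ell$. Visit the blocks in order, and the indices of each block in increasing order. At index $i$, compute
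$$\zeta_i=\ell^{-1/2}\sum_\nu e^{\mathrm i\omega u_\nu}(X_i)_\nu .$$
For $j\le J$, reject $i\in B_j$ if $|\zeta_i|>e^{\lambda_j/4}$. Reject $i\in B_{J+1}$ if $|a_i\zeta_i|>k^{-1/2}$. If $i$ is not rejected, add $\tilde a_iX_i$ to $u$.

Since $X_i$ has entries $\pm1$, an accepted step replaces $M(u)$ by
$$\cos(\omega\tilde a_i)M(u)+\mathrm i\sin(\omega\tilde a_i)\,\zeta_i/\sqrt\ell .$$
A rejected step leaves $M(u)$ unchanged, and hence within $\omega^2\tilde a_i^2/2$ of $\cos(\omega\tilde a_i)M(u)$. Let $\kappa_i$ be the product of $\cos(\omega\tilde a_{i'})$ over all later indices $i'$. It is deterministic given $x$. At the end of the walk,
$$|M(u)-\chi(\tilde a)|\le\frac1{\sqrt\ell}\Big|\sum_{\text{accepted}}\kappa_i\sin(\omega\tilde a_i)\zeta_i\Big|+\frac{\omega^2}2\sum_{\text{rejected}}\tilde a_i^2.\tag{10}$$
By Step 1, $2q$-wise independence and Khintchine's inequality,
$$\mathbb E[|\zeta_i|^2\mid\text{past}]\le8\eta^{-2},\qquad\mathbb E[|\zeta_i|^{2q}\mid\text{past}]\le8\eta^{-2}(2q)^q.\tag{11}$$

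*Step 4: The blocks $j\le J$.* Their accepted terms contribute to (10) at most
$$\sum_{j\le J}\ell^{-1/2}\cdot4^{j+1}\cdot3|\omega|2^{-j}\cdot(\ell/4^j)^{1/4}\le C|\omega|(4^J/\ell)^{1/4}\le|\omega|\eta .$$
By (11), each index of $B_j$ is rejected with conditional probability at most $e^{-q\lambda_j/4}$, once $\lambda_j$ is large. Let $R_j$ be the number of rejections in $B_j$. It depends on $x$ only through the record through stage $j$. For each such record,
$$\mathbb E\,e^{q\lambda_jR_j/8}\le\exp\big(4^{j+1}e^{-q\lambda_j/8}\big)\le\exp(4\cdot16^j/\ell).$$
Apply Markov's inequality with failure probability $\eta2^{-j-1}e^{-H_j}$. With probability at least $1-\eta$, for all $x\in\mathcal N$ and $j\le J$,
$$q\lambda_jR_j/8\le4\cdot16^j/\ell+H_j+\log(2^{j+1}/\eta).$$
By (9), $\sum_{j\le J}4^{-j}R_j\le C/(q\eta^2)\le C\eta^2$.

*Step 5: The last block.* By (11), an index $i\in B_{J+1}$ is rejected with conditional probability at most $8ka_i^2/\eta^2$. Thus $\mathbb E\,e^{R_{J+1}}\le e^{16k/\eta^2}$.

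Let $W$ be the part of the accepted sum in (10) that comes from this block. The increments of $\sqrt k\,W/|\omega|$ are conditionally symmetric and have modulus at most 1. Their conditional second moments sum to at most $8k/\eta^2$. Hence the real and imaginary parts of $\pm\sqrt k\,W/|\omega|$ have exponential moments at most $e^{8k/\eta^2}$. A union bound shows that, with probability at least $1-\eta$, all $x\in\mathcal N$ satisfy
$$R_{J+1}\le Ck/\eta^2,\qquad |W|/\sqrt\ell\le C|\omega|\eta^{-2}\sqrt{k/\ell}\le|\omega|\eta .$$
Since $4^{-J}\le\eta^4/k$, Steps 4 and 5 give $\sum_{\text{rejected}}a_i^2\le C\eta^2$. The right side of (10) is therefore at most $C\eta(1+\omega^2)$.

*Step 6: Restoring the rejected terms.* We have $Xa-u=Xb$, where $b_i=a_i$ for rejected indices and $b_i=a_i-\tilde a_i$ otherwise. Thus $|b_i|\le|a_i|$, $\|b\|_2\le C\eta$, and $b$ has at most $Ck/\eta^4$ nonzero entries.

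Let $K_0$ be the least scale that is at least $\eta^{-8}$. Let $\mathcal B$ be the deterministic set of all vectors that are admissible in Lemma 4(a) for $K_0$ and some $x$, and have at most $\ell/K_0^2$ nonzero entries. Then $b\in C\eta\,\mathcal B$ for large $\ell/k$.

Apply Lemma 4(a) in the independent model, with $T$ the unit ball, $p=2$ and $d=\ell$. For a member of $\mathcal B$, the terms with $|\xi_i|<K_0^2$ sum to at most $\ell$ in modulus. Hence $\Lambda=\sup_{b'\in\mathcal B}\|Xb'\|_2/\sqrt\ell$ satisfies $\mathbb E\Lambda\le C$. Lemma 1 transfers this bound to the SCM. Finally,
$$|M(Xa)-M(u)|\le C|\omega|\eta\Lambda,\qquad|\chi(a)-\chi(\tilde a)|\le2|\omega|\eta .$$
The exceptional events have probability at most $2\eta$, and on them the supremum is at most 2. Taking expectations completes the proof. ∎

**Theorem 7 (Almost half).** Let $0<\gamma<1/2$. There is a number $C_1(\gamma)$ with the following property. If the dual distance is at least $C\gamma^{-4}$ and $\ell\ge C_1(\gamma)k$, then for every orthonormal $V\in\mathbb R^{n\times k}$ the SCM is $(1/2-\gamma,\,c\gamma)$-robust with probability at least $0.99$.

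*Proof.* There is an absolute $c_0>0$ such that $\Pr(|\sum_i\varepsilon_ia_i|<c_0)\le1/2$ for all unit vectors $a$. Indeed, if some $|a_i|\ge c_0$, then at least one of the two values of $\varepsilon_i$ makes the modulus at least $c_0$. Otherwise the Berry–Esseen theorem bounds the probability by $Cc_0$.

Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(-c_0,c_0)$ and equal to 1 on $[-c_0/2,c_0/2]$. Integrate Lemma 6 against the modulus of its Fourier transform, take $\eta=c\gamma$, and apply Markov's inequality. With probability at least $0.99$, every unit vector $x$ satisfies
$$\frac1\ell\sum_\nu\phi\big((XVx)_\nu\big)\le\frac12+\frac\gamma2 .$$
So at least $(1/2-\gamma/2)\ell$ coordinates of $XVx$ exceed $c_0/2$ in modulus. If $|F|\le(1/2-\gamma)\ell$, at least $\gamma\ell/2$ of them lie outside $F$. Hence $\|\Omega_{\bar F}^\top Vx\|_2^2\ge\gamma c_0^2/8$. ∎

### E. Error Bounds

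**Theorem 8 (Error bounds with corrupted samples).** Suppose that either

* the dual distance is at least 5 and $\rho=\rho_0$, or
* the dual distance is at least $C\gamma^{-4}$ and $\rho=1/2-\gamma$.

There is a constant $C_2$, absolute in the first case and depending only on $\gamma$ in the second, such that the following holds. Fix $A$, and let $C_2k\le\ell\le n$. With probability at least $0.98$, for every $\tilde Y$ that differs from $A\Omega$ in at most $\rho\ell$ columns, the output of Algorithm 1 satisfies
$$\|A-\hat A_k\|_F^2\le\Big(1+\frac{C_2k}\ell\Big)\|A-A_k\|_F^2,\tag{12}$$
$$\|A-\hat A_k\|_2^2\le\sigma_{k+1}^2+\frac{C_2}\ell\|A-A_k\|_F^2.\tag{13}$$

Thus $\ell=O(k/\epsilon)$ samples suffice, and the tolerated fraction does not shrink with $\epsilon$.

*Proof: range error.* Let $C_1$ and the robustness level $\theta$ be given by Theorem 5 or Theorem 7. Put $e_k=\|A-A_k\|_F$ and $k'=\lfloor\ell/C_1\rfloor$. Taking $C_2\ge2C_1$ gives $k'\ge2k$, and so
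$$\sigma_{k'+1}^2\le e_k^2/(k'-k)\le4C_1e_k^2/\ell .$$
Split the SVD after $k'$ terms. With probability at least $0.99$, $\Omega$ is $(\rho,\theta)$-robust for $V_1$.

Divide the columns of $V_2$ into consecutive groups $V_{(0)},V_{(1)},\dots$ of size $\ell$, the last possibly smaller. By (7),
$$\mathbb E\|\Sigma_2V_2^\top\Omega\|_2^2\le\sum_{j\ge0}\sigma_{k'+j\ell+1}^2\,\mathbb E\|V_{(j)}^\top\Omega\|_2^2\le C\big(\sigma_{k'+1}^2+e_k^2/\ell\big).$$
With probability at least $0.99$, the squared norm is at most 100 times this bound. Deleting columns of $\Omega$ does not increase it. The range of $P=QQ^\top$ contains that of $A\Omega_{\bar F}$. So (F4), applied to $\Omega_{\bar F}$, gives for every admissible $\tilde Y$
$$\|(I-P)A\|_2^2\le\sigma_{k'+1}^2+\theta^{-1}\|\Sigma_2V_2^\top\Omega\|_2^2\le C_2e_k^2/\ell .$$

*Frobenius norm error.* Among matrices of rank at most $k$ with columns in the range of $P$, the matrix $\hat A_k$ is closest to $A$ in Frobenius norm. The row spaces of $A-A_k$ and $(I-P)A_k$ are orthogonal. Hence
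$$\|A-\hat A_k\|_F^2\le\|A-PA_k\|_F^2=e_k^2+\|(I-P)A_k\|_F^2\le e_k^2+k\|(I-P)A\|_2^2 .$$
This proves (12).

*Spectral norm error.* The column spaces of $(I-P)A$ and $PA-\hat A_k$ are orthogonal, and $\|PA-\hat A_k\|_2=\sigma_{k+1}(PA)\le\sigma_{k+1}$. This proves (13). ∎

## VI. Least Squares Regression Problem

Let $A\in\mathbb R^{n\times k}$ have full column rank. Let $\hat x$ minimize $\|Ax-b\|_2$, and put $g=b-A\hat x$. Suppose we know $\Omega^\top A$ and receive $\tilde b=\Omega^\top b+e$, where $e$ has at most $s$ nonzero entries, of any size.

We decode by the hard thresholding iteration of Bhatia, Jain and Kar [25], and follow their contraction argument. Given $x_j$, let $F_j$ index the $s$ entries of $\tilde b-\Omega^\top Ax_j$ of largest modulus. Let $x_{j+1}$ be the least squares solution of the equations outside $F_j$.

**Theorem 9.** Suppose the dual distance is at least 5, $s\ge1$, and $k/\ell+h(s/\ell)\le c$. With probability at least $0.99$, for all such $e$, all $x_0$ and all $j$,
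$$\|A(x_j-\hat x)\|_2\le2^{-j}\|A(x_0-\hat x)\|_2+C\big(\sqrt{k/\ell}+h(s/\ell)\big)\|g\|_2 .$$

*Proof.* Let $V$ be an orthonormal basis of the range of $A$, and write $h=h(s/\ell)$. Since $V^\top g=0$,
$$V^\top\Omega\Omega^\top g=\frac1\ell\sum_{i\ne i'}\langle X_i,X_{i'}\rangle v_ig_{i'} .$$
We have $\mathbb E\langle X_i,X_{i'}\rangle^2\le\ell$, because excluding equal codewords only lowers this average. Averaging over the signs then gives $\mathbb E\|V^\top\Omega\Omega^\top g\|_2^2\le(2k/\ell)\|g\|_2^2$.

Apply Theorem 5 to $V$ and to the direction of $g$, and put $\eta=C(k/\ell+h)\le1/8$. With probability at least $0.99$, for all $|F|\le s$,
$$\|V^\top\Omega_F\|_2^2\le\eta,\qquad\|\Omega_F^\top g\|_2^2\le Ch\|g\|_2^2,$$
$$V^\top\Omega_{\bar F}\Omega_{\bar F}^\top V\succeq\tfrac12I,\qquad\|V^\top\Omega\Omega^\top g\|_2^2\le C(k/\ell)\|g\|_2^2 .$$

Write $A(x_j-\hat x)=V\Delta_j$, and let $F$ be a set of size $s$ containing the support of $e$. The residual of $x_j$ is $e+f$, where $f=\Omega^\top(g-V\Delta_j)$. By the choice of $F_j$, we have $\|(e+f)_{F\setminus F_j}\|_2\le\|f_{F_j\setminus F}\|_2$. Therefore
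$$\|e_{F\setminus F_j}\|_2\le C\sqrt h\,\|g\|_2+2\sqrt\eta\,\|\Delta_j\|_2 .$$
The normal equations read
$$V^\top\Omega_{\bar F_j}\Omega_{\bar F_j}^\top V\Delta_{j+1}=V^\top\Omega\Omega^\top g-V^\top\Omega_{F_j}\Omega_{F_j}^\top g+V^\top\Omega_{F\setminus F_j}e_{F\setminus F_j}.$$
They give $\|\Delta_{j+1}\|_2\le4\eta\|\Delta_j\|_2+C(\sqrt{k/\ell}+h)\|g\|_2$. Iterating proves the theorem. ∎

Since $\|Ax_j-b\|_2^2=\|g\|_2^2+\|A(x_j-\hat x)\|_2^2$, the limiting residual is within a factor $1+\epsilon$ of optimal when $\ell\ge Ck/\epsilon$ and $h(s/\ell)\le c\sqrt\epsilon$. For a consistent system, the iteration converges to the exact solution despite a constant fraction of errors.

## VII. Choice of Error Correcting Codes

### A. Limits of Robustness

Let $V$ consist of the first $k\ge2$ coordinate vectors, with $k\le\ell$. Call $F$ *fatal* if $V^\top\Omega_{\bar F}$ has rank less than $k$. For $A=V^\top$, replacing the samples in a fatal set by zero forces $\hat A_k\ne A=A_k$. No relative error bound can then hold.

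**Theorem 10.**

(a) Every SCM has a fatal set of size at most $\ell/2$.

(b) Suppose $\ell^2/2\le N\le(\ell+1)^3$, as for the dual BCH codes with $t=2,3$. If $k\ge4\lceil\ell^{4/5}\rceil$, then with probability tending to 1 as $\ell\to\infty$ there is a fatal set of size at most $\ell/4$.

(c) For the first order Reed–Muller code, which has dual distance 4 and $N=2\ell$, there is always a fatal set of size at most $\ell\log(8\ell/k)/\log(2\ell)$.

(d) Let $k$ be a power of two. If $S$ takes the codewords in the natural order of their messages, there is always a fatal set of size at most $\ell/k$. The same holds for the subsampled randomized Hadamard transform (SRHT).

*Proof.* Suppose the first $k$ codewords contain an affine subspace of dimension $j$. On the corresponding $2^j$ rows, after removing the signs of $D$, each column of $\Omega$ is a multiple of one of $2^j$ characters. Delete the columns that belong to the rarest character. At most $2^{-j}\ell$ columns are deleted, and these rows become linearly dependent.

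Any two codewords form an affine line, which proves (a). In (d) the first $k$ messages form a subspace, and the same argument applies.

For (b), take four disjoint groups of $k_0=\lceil\ell^{4/5}\rceil$ indices, first in the independent model. Count the quadruples, with one index from each group, whose codewords sum to zero. These events are pairwise independent, and the expected count is $k_0^4/N\to\infty$. By Chebyshev's inequality, such a quadruple exists with probability tending to 1. The $4k_0$ codewords are distinct with probability at least $1-8k_0^2/N\to1$, so the conclusion also holds for the SCM. Four distinct words with sum zero form an affine plane.

For (c) we use the standard cube argument. Let $B$ have density $\delta$ and at least two points in a binary vector space. By averaging, some $z\ne0$ gives $B\cap(B+z)$ density at least $\delta^2/2$. Pass to the quotient by $z$ and repeat, starting from the first $k$ codewords.

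After $j$ steps the density is at least $2(k/4\ell)^{2^j}$, in a space of size $2\ell/2^j$. So at least $4\ell(k/8\ell)^{2^j}$ points remain, and each represents an affine subspace of dimension $j$ in the original set. The process stops only when one point remains. At that moment $(8\ell/k)^{2^j}>2\ell$, which gives (c). ∎

The obstruction in (a) is familiar for sign matrices; see [11], [12]. Part (b) shows that the larger dual distance in Theorem 7 is needed. Part (c) shows that the dual distance in Theorem 5 cannot be lowered. Part (d) shows that the randomness of $S$ is essential, so the fixed ordering suggested in [1] for dense inputs should be avoided when faults are possible.

### B. Summary of the Classes of Sampling Matrices

Table I compares the fractions of samples that can be erased when $\ell$ is a sufficiently large constant multiple of $k$.

**Table I**

| Sampling matrix | Tolerated fraction | Cost per row of $A$ |
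|---|---|---|
| Gaussian [11] | any constant below 1 | $O(n\ell)$ |
| SRHT, or code in fixed order | below $1/k$ | $O(n\log\ell)$ |
| SCM, first order Reed–Muller | $O(1/\log k)$ | $O(\ell\log\ell)$, with $n\le2\ell$ |
| SCM, dual BCH, $t=2$ | at least $\rho_0$ | $O((n+\ell^2)\log\ell)$ |
| SCM, dual BCH, $t=\lceil C\gamma^{-4}\rceil$ | at least $1/2-\gamma$ | $O((n+(\ell+1)^t)\log\ell)$ |

## VIII. Conclusion

Sketches built from error correcting codes do correct errors, and the dual distance governs this ability. Dual distance 5 is the least that guarantees tolerance of a constant fraction of corrupted samples at the optimal sample size. The guaranteed fraction tends to the best possible value $1/2$ as the dual distance grows. For low rank approximation, the algorithm needs no change.

We have not optimized $\rho_0$ or the exponent in $\gamma^{-4}$, and our statements are for constant failure probability. The exact fraction guaranteed by a given dual distance remains open. For dual distance 5 it lies between $\rho_0$ and $1/4$.
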